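\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\Uc}{\mathscr{U}}
\newcommand{\cl}{\underline{c}}
\newcommand{\cu}{\overline{c}}

\begin{document}

\title{Quantile Treatment Effects under Indifference\\ in Regression Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression kink design with a binary treatment identifies both potential outcome distributions of the local compliers (Chen, Chiang and Sasaki, 2020). When the kink is in a subsidy and people choose their treatment, these compliers are exactly indifferent. We determine which quantile treatment effects an indifferent population can have if its members hold arbitrary private information and differ in risk aversion within given bounds. The answer consists of two scalar inequalities. It allows effects that, net of subsidy and cost, are strictly positive at every quantile. The inequalities yield sharp bounds on the unobserved cost of treatment, and an explicit formula for the least heterogeneity in risk aversion that explains the two distributions. We also provide asymptotically normal estimators of the cost bounds.
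\end{abstract}

\section{Introduction}

Regression kink designs are known to identify average effects (Card, Lee, Pei and Weber, 2015; Dong, 2018) as well as distributional effects of continuous treatments (Chiang and Sasaki, 2019; Schindl and Wasserman, 2026). Chen, Chiang and Sasaki (2020), henceforth CCS, identify quantile effects of a binary treatment. Their result delivers two entire outcome distributions for the people who stand exactly at the threshold of a binary choice. If the kinked schedule is a subsidy that people weigh against risky outcomes, each of these people is indifferent between the two treatments. Which quantile treatment effects can such a population display? To our knowledge this question has not been asked, and this paper answers it.

One might expect that the quantile effect, net of subsidy and cost, must vanish or change sign, because nobody is indifferent between a lottery and one that dominates it. This is correct if everyone has the same utility function, but not in general. Specifically, we let people hold any private information and have any utility function between a least and a most risk-averse one. We show that two distributions are compatible with universal indifference if and only if they satisfy two inequalities, obtained by sliding a window along the quantiles of their pooled distribution (Theorem \ref{thm:main}). This gives bounds on the cost of treatment that no other feature of the data can narrow (Theorem \ref{thm:cost}). It also gives the exact amount by which Arrow--Pratt coefficients must differ across people when the net effect does not change sign (Theorem \ref{thm:spread}).

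The closest results concern the Roy model. Bj\"orklund and Moffitt (1987), D'Haultf\oe uille and Maurel (2013) and Eisenhauer, Heckman and Vytlacil (2015) recover costs from the equality of expected benefit and expected cost at the margin. That equality is the risk-neutral case of our inequalities. Mourifi\'e, Henry and M\'eango (2020) and Henry, M\'eango and Mourifi\'e (2024) obtain sharp implications from monotone instruments, under assumptions not nested with ours. The latter allow nonlinear utility, imperfect foresight and random costs. Chiappori, Salani\'e, Salani\'e and Gandhi (2019) identify heterogeneous risk preferences from the indifference of marginal bettors, all of whom face the same lotteries. Gualdani and Sinha (2020) leave information unrestricted in a discrete choice model and characterize preference parameters by linear programs. In our problem both the utility function and the lotteries vary across people, are unobserved, and may be arbitrarily dependent. We know of no earlier explicit characterization for this case.

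We borrow several ideas. The class of utilities is that of Meyer (1977), who asks when all of its members agree in ranking two given lotteries. The crossing property in Step 1 of the main proof goes back to Pratt (1964). The part of a measure lying between two quantiles is used as its least dispersed part by Beiglb\"ock and Juillet (2016) in martingale transport. Estimation combines standard local polynomial theory with the usual expansion of an optimal value (Shapiro, 1991), so we keep its details out of the main text.

Section \ref{sec:id} contains the identification results, Section \ref{sec:guide} explains how to estimate the cost bounds, and Section \ref{sec:sum} summarizes. The limit theory is in Appendix \ref{app:theory}, two extensions are in Appendix \ref{app:more}, and the remaining proofs are in Appendix \ref{app:proofs}.

\section{Identification: the Main Results}\label{sec:id}

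The researcher observes $(Y,D,X)$, generated by
\begin{equation}\label{eq:model}
Y=DY^1+(1-D)Y^0,\qquad D=\one\{h(X)\ge V\}.
\end{equation}
Here $Y^d$ is income under choice $d$, excluding the subsidy, and $V$ is unobserved. The known function $h$ is the subsidy paid to those who take the treatment. An example is a study grant that begins to be withdrawn at a given level of parental income $X$. No independence between $X$ and the unobservables is required.

\begin{assumption}[Regression Kink Design]\label{a:rkd}
(i) The support $\mathscr X$ of $X$ is a compact interval with $0$ in its interior, and $Y^0$, $Y^1$ and $V$ are bounded.
(ii) $h$ is continuous on $\mathscr X$ and continuously differentiable off $0$, and the limits $h'(0^+)$ and $h'(0^-)$ are finite and distinct.
(iii) $V$ has a conditional density $f_{V|X}$, and $q_d(y,v,x)=f_{V|X}(v|x)F_{Y^d|VX}(y|v,x)$ is continuously differentiable in $(v,x)\in\R\times\mathscr X$ for every $y$ and $d$, with partial derivatives bounded uniformly in $y$.
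(iv) $f_{V|X}(h(0)|0)>0$.
\end{assumption}

This is essentially Assumption 1 of CCS. We add boundedness, and we place smoothness on the products $q_d$, which is what their argument uses. Let $\Delta[S]$ be the jump at $0$ in the derivative of $x\mapsto\E[S|X=x]$. Differentiating $\Pr(Y\le y,D=1|X=x)=\int_{-\infty}^{h(x)}q_1(y,v,x)\,dv$ and its analogue for $D=0$ gives their Theorem 1:
\begin{equation}\label{eq:ccs}
F_d(y):=F_{Y^d|VX}(y|h(0),0)=\frac{\Delta[\one\{Y\le y,D=d\}]}{\Delta[\one\{D=d\}]}.
\end{equation}
The quantile treatment effect of the local compliers is $\tau(\theta)=F_1^{-1}(\theta)-F_0^{-1}(\theta)$.

By a \emph{utility} we mean a continuously differentiable $u:\R\to\R$ with $u'>0$. We call $u$ at least as risk averse as $\tilde u$ if $u'/\tilde u'$ is nonincreasing. Fix utilities $u_L$ and $u_H$, the second at least as risk averse as the first, and let $\Uc$ consist of all utilities between them in this order. For smooth utilities this means that the Arrow--Pratt coefficient $A_u=-u''/u'$ satisfies $A_{u_L}\le A_u\le A_{u_H}$. Power utilities are covered by extending them linearly below a small positive income.

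\begin{assumption}[Choice]\label{a:choice}
There are a $\sigma$-field $\I$, a random utility $u\in\Uc$ and a bounded random cost $C$ such that $(X,V,u,C)$ is $\I$-measurable and
\[
\E[u(Y^1+V-C)\mid\I]=\E[u(Y^0)\mid\I]\quad\text{almost surely.}
\]
\end{assumption}

The $\sigma$-field is what a person knows when choosing, and conditional expectations are integrals against the conditional law given $\I$. The assumption makes $V$ the reservation subsidy, so that (\ref{eq:model}) is expected utility maximization. For a cost $c$, let $F_1^c(y)=F_1(y-h(0)+c)$ be the compliers' distribution of net income under treatment. Its quantiles exceed those of $F_0$ by the \emph{net effect} $\tau(\theta)+h(0)-c$.

We first pose the question for an arbitrary pair $(G_0,G_1)$ of compactly supported distributions. We identify a measure with its distribution function and write $G[u]=\int u\,dG$. A \emph{population} consists of random variables $Z^0\sim G_0$ and $Z^1\sim G_1$, a $\sigma$-field $\I$, and an $\I$-measurable $u\in\Uc$. Its \emph{gain} is $\E[u(Z^1)-u(Z^0)\mid\I]$. It has \emph{two types} if $\I$ is generated by a label $T\in\{L,H\}$ and $u=u_T$. We call $(G_0,G_1)$ an \emph{indifference pair} if some population has zero gain almost surely. We write $G_1\preceq G_0$ if some population has nonpositive gain almost surely. This is only a shorthand, and the relation need not be transitive.

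For $r\in[0,1]$, define the \emph{window}
\[
W_r(y)=\min\{\max\{G_0(y)+G_1(y)-r,\,0\},\,1\}.
\]
It is the pooled distribution $(G_0+G_1)/2$ restricted to ranks between $r/2$ and $(1+r)/2$. For any utility $u$, the map $r\mapsto W_r[u]$ is continuous and nondecreasing, and $W_0[u]\le G_d[u]\le W_1[u]$. We can therefore locate the windows that the two extreme utilities find equivalent to $G_d$:
\[
r_L(G_d)=\max\{r:W_r[u_L]=G_d[u_L]\},\qquad r_H(G_d)=\min\{r:W_r[u_H]=G_d[u_H]\}.
\]
Finally, for $s\le t$, normalize a utility to equal $0$ at $s$ and $t-s$ at $t$, and take envelopes:
\[
u^{st}(y)=\frac{u(y)-u(s)}{\int_0^1u'(s+z(t-s))\,dz},\qquad
\ell_{st}=\min\{u_L^{st},u_H^{st}\},\qquad m_{st}=\max\{u_L^{st},u_H^{st}\}.
\]

\begin{theorem}[Characterization]\label{thm:main}
(i) $(G_0,G_1)$ is an indifference pair if and only if
\begin{equation}\label{eq:two}
r_H(G_1)\le r_L(G_0)\qquad\text{and}\qquad r_H(G_0)\le r_L(G_1).
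\end{equation}
In that case a population with two types has zero gain.

(ii) The following are equivalent: (a) $G_1\preceq G_0$; (b) $G_1[\ell_{st}]\le G_0[m_{st}]$ for all $s\le t$; (c) $r_H(G_1)\le r_L(G_0)$; (d) a population with two types has nonpositive gain. In (b) it suffices to take $s$ and $t$ in the support of $G_0+G_1$.
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\emph{Step 1: envelopes.} Let $u$ be at least as risk averse as $\tilde u$. The difference $u^{st}-\tilde u^{st}$ vanishes at $s$ and $t$, and its derivative vanishes at some $\xi\in[s,t]$. Since $u'/\tilde u'$ is nonincreasing, that derivative is nonnegative to the left of $\xi$ and nonpositive to the right. The difference is therefore nonnegative on $[s,t]$ and nonpositive elsewhere. This applies in particular to $e=u_H^{st}-u_L^{st}$. Applying it to the pairs $(u,u_L)$ and $(u_H,u)$ gives
\begin{equation}\label{eq:env}
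\ell_{st}\le u^{st}\le m_{st}\qquad\text{for every }u\in\Uc .
\end{equation}

\emph{Step 2: an identity.} Let $\mathscr P$ be the convex set of probability measures $N$ such that $G_0+G_1-N$ is a nonnegative measure. It contains every window. Write $e^+$ and $e^-$ for the positive and negative parts of $e$. Since $m_{st}=u_L^{st}+e^+$ and $\ell_{st}=u_H^{st}-e^+$, every $N\in\mathscr P$ satisfies
\begin{equation}\label{eq:identity}
\begin{split}
G_0[m_{st}]-G_1[\ell_{st}]={}&(G_0-N)[u_L^{st}]+(N-G_1)[u_H^{st}]\\
&+(G_0+G_1-N)[e^+]+N[e^-].
\end{split}
\end{equation}
Suppose $N=W_r$ and $[s,t]$ is the convex hull of its support. Then $N$ has no mass outside $[s,t]$ and coincides with $G_0+G_1$ as a measure on $(s,t)$. In this case the second line of (\ref{eq:identity}) vanishes.

\emph{Step 3: populations with two types.} Given $N\in\mathscr P$, let $\varphi=dN/d(G_0+G_1)\in[0,1]$ and $dN_d=\varphi\,dG_d$, so that $N_0+N_1=N$. Assign to type $L$ the measure $G_0-N_0$ for $Z^0$ and the measure $N_1$ for $Z^1$. Assign to type $H$ the measure $N_0$ for $Z^0$ and the measure $G_1-N_1$ for $Z^1$. Within each type the two masses agree, because $N$ has mass one. Drawing $Z^0$ and $Z^1$ independently given the type thus defines a population. The gains of types $L$ and $H$, multiplied by their shares, are
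\begin{equation}\label{eq:gains}
N[u_L]-G_0[u_L]\qquad\text{and}\qquad G_1[u_H]-N[u_H].
\end{equation}

\emph{Step 4: part (ii).} Assume (a). As $u^{st}$ is an increasing affine transformation of $u$ with $\I$-measurable coefficients, (\ref{eq:env}) yields
\begin{equation}\label{eq:cond}
\E[\ell_{st}(Z^1)|\I]\le\E[u^{st}(Z^1)|\I]\le\E[u^{st}(Z^0)|\I]\le\E[m_{st}(Z^0)|\I].
\end{equation}
Taking expectations gives (b). If (c) fails, choose $r$ with $r_L(G_0)<r<r_H(G_1)$. For $N=W_r$ and $[s,t]$ as in Step 2, the first two terms on the right of (\ref{eq:identity}) are negative and the others vanish. So (b) fails at points $s,t$ of the support of $G_0+G_1$. If (c) holds, $N=W_{r_L(G_0)}$ makes both quantities in (\ref{eq:gains}) nonpositive, which gives (d). Clearly (d) implies (a).

\emph{Step 5: part (i).} Necessity follows from part (ii), applied in both directions. Conversely, assume (\ref{eq:two}). The measures $N'=W_{r_L(G_0)}$ and $N''=G_0+G_1-W_{r_L(G_1)}$ belong to $\mathscr P$ and satisfy $N'[u_L]=N''[u_L]=G_0[u_L]$. The first inequality in (\ref{eq:two}) gives $N'[u_H]\ge G_1[u_H]$, and the second gives $N''[u_H]\le G_1[u_H]$. A convex combination of $N'$ and $N''$ therefore makes both quantities in (\ref{eq:gains}) zero.\qed

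\bigskip
\noindent\textbf{Discussion of Theorem \ref{thm:main}:}
Since two types suffice, functional form has no identifying power here. Assuming constant absolute risk aversion in $[\alpha_L,\alpha_H]$ restricts the pair exactly as much as assuming only $\alpha_L\le A_u(y)\le\alpha_H$ for all $y$.

For an example with this class, let $G_0$ be uniform on $[0,1]$ and $G_1$ uniform on $[k,1+k]$. The net effect is then $k$ at every quantile. The pair is an indifference pair exactly when
\begin{equation}\label{eq:example}
|k|\le\psi(\alpha_H)-\psi(\alpha_L),\qquad \psi(\alpha)=\alpha^{-1}\log\cosh(\alpha/4),\quad\psi(0)=0.
\end{equation}
To see this, note that constant risk aversion $\alpha$ makes a uniform lottery of length $1$ equivalent to one of length $1/2$ whose centre is lower by $\psi(\alpha)$. At $k=\psi(\alpha_H)-\psi(\alpha_L)$, the interval $[s,t]=[\frac14-\psi(\alpha_L),\frac34-\psi(\alpha_L)]$ lies in $[k,1]$ because $|\psi|<1/4$. The uniform law on it is then a window, equivalent to $G_0$ under $u_L$ and to $G_1$ under $u_H$. So (b) holds, with equality at this $(s,t)$ by (\ref{eq:identity}). The left side of (b) is strictly increasing in $k$, and symmetry gives (\ref{eq:example}).

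With $[\alpha_L,\alpha_H]=[0,4]$, treatment can thus raise every quantile by more than a third of a standard deviation, although nobody gains from it and nobody likes risk. Step 3 shows how. Treatment moves type $H$ from the window into the tails, and type $H$ is paid a large premium for this. It moves type $L$ from the tails into the window, and type $L$ gives up little in return. In the aggregate the changes in risk cancel and the premium remains. $\triangle$

\bigskip
We now return to the design. By (b), the sets $\{c:F_1^c\preceq F_0\}$ and $\{c:F_0\preceq F_1^c\}$ are closed half-lines $[\cl,\infty)$ and $(-\infty,\cu]$. Their endpoints are finite because outcomes are bounded. Both sets contain the solution of $F_1^c[u_L]=F_0[u_L]$, so $\cl\le\cu$. Thus $[\cl,\cu]$ is the set of costs at which $(F_0,F_1^c)$ satisfies (\ref{eq:two}), and it is identified by (\ref{eq:ccs}).

\begin{theorem}[Sharp Bounds on Costs]\label{thm:cost}
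Let Assumption \ref{a:rkd} hold.

(i) If Assumption \ref{a:choice} holds with $c_1\le C\le c_2$, then $[c_1,c_2]$ intersects $[\cl,\cu]$. In particular, a cost common to everyone lies in $[\cl,\cu]$.

(ii) For every $c\in(\cl,\cu)$, the distribution of $(Y,D,X)$ is also generated by a model with the same $h$ that satisfies Assumptions \ref{a:rkd} and \ref{a:choice} with $C=c$ and $u\in\{u_L,u_H\}$.
\end{theorem}

If the model with a common cost is correct, the closure of the identified set for that cost is therefore $[\cl,\cu]$, even when all data away from the kink are used. We do not claim that the endpoints are always attained. If $u_L=u_H$, the interval is a point, and under risk neutrality that point is the familiar $h(0)+\int_0^1\tau(\theta)\,d\theta$. Any compactly supported $(F_0,F_1)$ can arise under Assumption \ref{a:rkd}, by taking potential outcomes independent of $(V,X)$. Hence the example does occur in a kink design whenever (\ref{eq:example}) is strict.

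When the cost is known, the question can be reversed: how different must the compliers be? We now drop the class $\Uc$. The \emph{spread} of a set of twice continuously differentiable utilities is the supremum of $|A_u(y)-A_{\tilde u}(y)|$ over its members $u,\tilde u$ and all $y$. Let $\kappa^*$ be the infimum of the spreads of those sets from which a population with zero gain can be formed. Throughout, $\inf\emptyset=\infty$.

\begin{theorem}[Least Heterogeneity]\label{thm:spread}
Let $\delta=G_0-G_1$.

(i) If $\delta$ is identically zero or takes both signs, one common utility suffices, and $\kappa^*=0$.

(ii) If $\delta\ge0$ and $\delta$ is not identically zero, no common utility suffices, and
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa^*=\inf\frac{1}{y_2-y_1}\bigg[&\log\Big(1+\frac{\delta(y_1)}{\min\{G_1(y_1),\,r-G_0(y_1)\}}\Big)\\
&+\log\Big(1+\frac{\delta(y_2)}{\min\{1-G_0(y_2),\,G_1(y_2)-r\}}\Big)\bigg].
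\end{split}
\end{equation}
The infimum is over all $(r,y_1,y_2)$ that make both minima positive, which forces $0<r<1$ and $y_1<y_2$. The case $\delta\le0$ follows by exchanging $G_0$ and $G_1$.
\end{theorem}

Appendices \ref{app:cost} and \ref{app:spread} prove Theorems \ref{thm:cost} and \ref{thm:spread}.

\bigskip
\noindent\textbf{Discussion of Theorem \ref{thm:spread}:}
For the pair $(F_0,F_1^c)$, case (ii) is that of a net effect that is nonnegative at all quantiles and positive at some. Such a finding shows that risk attitudes differ, and (\ref{eq:kappa}) says by how much, without any assumption on their level or shape. It does not by itself refute rational choice. Indeed, if $G_0$ and $G_1$ are continuous and have the same interval as their support, then taking $r=1/2$ and $y_1,y_2$ near the two ends shows that $\kappa^*<\infty$. For such pairs, indifference has no testable content until preferences are restricted. Theorems \ref{thm:main} and \ref{thm:spread} apply equally to the distributions that a continuous instrument identifies at each margin (Carneiro and Lee, 2009). $\triangle$

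\section{Estimation and Inference: a Practical Guideline}\label{sec:guide}

For estimation it is convenient to work with condition (b), which is linear in the two distributions. Define the transformed outcome
\[
S(c,s,t)=D\,\ell_{st}(Y+h(0)-c)+(1-D)\,m_{st}(Y).
\]
By (\ref{eq:ccs}) and integration by parts, each inequality in (b) restricts one local Wald ratio:
\[
\Phi(c,s,t):=F_1^c[\ell_{st}]-F_0[m_{st}]=\frac{\Delta[S(c,s,t)]}{\Delta[D]}.
\]
Let $\mathscr Y$ be a compact interval containing the potential outcomes, and $\mathscr C$ a compact interval with $[\cl,\cu]$ in its interior. Let $I$ be a compact interval containing $\mathscr Y$ and $\mathscr Y+h(0)-c$ for all $c\in\mathscr C$. Then $\cl$ is the zero of the decreasing function $\Phi(c)=\max\Phi(c,s,t)$, where the maximum is over $s\le t$ in $I$.

Take a kernel $K$ and a bandwidth $b_n$. For any variable $S$, fit a cubic in $X$ on each side of $0$ by least squares with weights $K(X_i/b_n)$. The right slope minus the left slope at $0$ has the form $\hat\Delta[S]=\sum_i\omega_iS_i$, where the $\omega_i$ depend only on $X_1,\dots,X_n$. Set
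\[
\hat\Phi(c,s,t)=\frac{\hat\Delta[S(c,s,t)]}{\hat\Delta[D]},\qquad
\hat\Phi(c)=\max_{s\le t\text{ in }I}\hat\Phi(c,s,t).
\]
The estimator $\hat c$ of $\cl$ is any zero of $\hat\Phi$ in $\mathscr C$. Let $(\hat s,\hat t)$ be a maximizer at $\hat c$, and let $\hat\sigma^2$ be the sample variance of $S_i(\hat c,\hat s,\hat t)$ with weights $K(X_i/b_n)$. With a step size $\epsilon_n$, the standard error is
\[
\mathrm{se}=\frac{\hat\sigma\,(\sum_i\omega_i^2)^{1/2}}{|\hat\Delta[D]|\,\hat J},\qquad
\hat J=\frac{\hat\Phi(\hat c-\epsilon_n)-\hat\Phi(\hat c+\epsilon_n)}{2\epsilon_n}.
\]
To estimate $\cu$, exchange $\ell_{st}$ and $m_{st}$ in $S$ and replace the maximum by a minimum.

Moving each estimated endpoint outward by $1.96$ standard errors gives an interval that covers $[\cl,\cu]$ with asymptotic probability at least $0.95$. A hypothesized common cost is rejected, jointly with the bounds on risk aversion, if it falls outside. The choices $b_n\propto n^{-1/7}$ and $\epsilon_n\propto(nb_n^3)^{-1/4}$ are admissible. The procedure requires neither rearrangement nor an estimate of the outcome densities.

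\section{Summary}\label{sec:sum}

CCS identify the outcome distributions of people who, under self-selection, are indifferent between treatments. We have shown that two inequalities exhaust what indifference implies for these distributions when risk aversion is bounded and information is unrestricted. They give sharp bounds on a common cost of treatment and the least heterogeneity in risk aversion compatible with a known cost. The results assume that people hold correct beliefs and that the observed outcome is the income they care about. They restrict the range of risk aversion among compliers, and we have not characterized its distribution within that range.

\appendix
\section*{Mathematical Appendix}

\section{Estimation and Inference: Formal Theory}\label{app:theory}

Let $p(z)=(1,z,z^2,z^3)^\top$ and $e_1=(0,1,0,0)^\top$. Define $\Gamma_\pm=\int_{\R_\pm}pp^\top K$, $\Psi_\pm=\int_{\R_\pm}pp^\top K^2$ and $\Omega=\sum_\pm e_1^\top\Gamma_\pm^{-1}\Psi_\pm\Gamma_\pm^{-1}e_1$. Put $a_n=(nb_n^3)^{-1/2}$.

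\begin{assumption}\label{a:inf}
(i) The sample is i.i.d., and $X$ has a density $f_X$ that is continuous and positive at $0$.
(ii) On each side of $0$ in a neighborhood of $0$, the map $x\mapsto\Pr(Y\le y,D=d|X=x)$ has four derivatives, bounded uniformly in $(y,d)$.
(iii) $K$ is bounded, nonnegative and supported on $[-1,1]$, and $\Gamma_\pm$ are positive definite.
(iv) $nb_n^3\to\infty$, $nb_n^9\to0$, $\epsilon_n\downarrow0$ and $a_n/\epsilon_n\to0$.
(v) $F_0$ and $F_1$ are continuous, their supports are intervals, and $u_H'/u_L'$ is strictly decreasing on $I$.
\end{assumption}

Parts (i)--(iv) are conventional. Part (v) makes the binding inequality unique, which is why the limit is normal despite the maximization.

\begin{theorem}[Asymptotic Distribution]\label{thm:clt}
Under Assumptions \ref{a:rkd} and \ref{a:inf}, $\Phi(\cl,s,t)$ has a unique maximizer $(s_*,t_*)$. Let $J=F_1^{\cl}[\ell'_{s_*t_*}]$ and $\sigma^2=\mathrm{Var}(S(\cl,s_*,t_*)|X=0)$. Then $\hat c$ exists with probability tending to one, and
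\[
\frac{\hat c-\cl}{\mathrm{se}}\overset{d}{\to}N(0,1),\qquad
nb_n^3\,\mathrm{se}^2\overset{p}{\to}\frac{\Omega\,\sigma^2}{f_X(0)\,\Delta[D]^2J^2}\in(0,\infty).
\]
The corresponding statements hold for $\cu$.
\end{theorem}

The theorem concerns a fixed distribution, and it is not uniform over weak kinks.

\section{Additional Practical Considerations}\label{app:more}

\subsection{Exceptional Compliers}

Bounds on risk aversion may be credible for most people but not for all. Call $\pi\in[0,1)$ \emph{admissible} if there is an indifference pair $(\tilde G_0,\tilde G_1)$ such that both $G_d-(1-\pi)\tilde G_d$ are nonnegative measures. This leaves a share $\pi$ of the compliers unrestricted. Trim the bottom of $G_0$ and the top of $G_1$:
\[
G_{0,\pi}=\frac{\max\{G_0-\pi,0\}}{1-\pi},\qquad G_{1,\pi}=\min\Big\{\frac{G_1}{1-\pi},1\Big\}.
\]

\begin{proposition}
Suppose $G_1\preceq G_0$ fails. The least admissible share is the least $\pi$ with $G_{1,\pi}\preceq G_{0,\pi}$. If there is no such $\pi$, no share is admissible.
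\end{proposition}

\begin{proof}
If $\pi$ is admissible, then $\tilde G_1\le G_{1,\pi}$ and $\tilde G_0\ge G_{0,\pi}$ pointwise. Since $\ell_{st}$ and $m_{st}$ are increasing, condition (b) passes from $(\tilde G_0,\tilde G_1)$ to the trimmed pair. Conversely, the sets $\{\pi:G_{1,\pi}\preceq G_{0,\pi}\}$ and $\{\pi:G_{0,\pi}\preceq G_{1,\pi}\}$ are closed in $[0,1)$ by (b). They cover $[0,1)$, because a single uninformed person ranks any pair. If the first set is nonempty, its least element is positive and hence belongs to the second as well. By Theorem \ref{thm:main}, that element is admissible.
\end{proof}

\subsection{Departures from Expected Utility}

Suppose a person evaluates lotteries by a differentiable functional whose local utilities, in the sense of Machina (1982), all lie in $\Uc$. If she is indifferent between two lotteries, Rolle's theorem along the segment joining them gives a local utility with equal expectations under both. The outer inequality in (\ref{eq:cond}) and its counterpart with $Z^0$ and $Z^1$ exchanged then hold for her. Admitting such people therefore changes neither (\ref{eq:two}) nor the bounds on a common cost.

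\section{Auxiliary Lemma and Proofs}\label{app:proofs}

\subsection{Auxiliary Lemma}

Let $\hat F_d$ be (\ref{eq:ccs}) with $\hat\Delta$ in place of $\Delta$. It is a signed measure of mass one on $\mathscr Y$. The following facts are standard.

\begin{lemma}\label{lem:lp}
Under Assumptions \ref{a:rkd} and \ref{a:inf}, $\sum_i\omega_i=0$ whenever the fits are unique, $nb_n^3\sum_i\omega_i^2\overset{p}{\to}\Omega/f_X(0)$, $\hat\Delta[D]\overset{p}{\to}\Delta[D]\ne0$, and $\|\hat F_d-F_d\|_{L^2(\mathscr Y)}=O_p(a_n)$. If $S$ is a function of $(Y,D)$ that is Lipschitz in $Y$ on $\mathscr Y$, then
\[
\Big(\sum_i\omega_i^2\Big)^{-1/2}\big(\hat\Delta[S]-\Delta[S]\big)\overset{d}{\to}N\big(0,\mathrm{Var}(S|X=0)\big).
\]
\end{lemma}

\begin{proof}
On the two sides of $0$ we have $\omega_i=\pm(nb_n^2)^{-1}e_1^\top\hat\Gamma_\pm^{-1}p(X_i/b_n)K(X_i/b_n)$. Here $\hat\Gamma_\pm$ is $(nb_n)^{-1}$ times the sum of $(pp^\top K)(X_i/b_n)$ over that side. Chebyshev's inequality gives $\hat\Gamma_\pm\overset{p}{\to}f_X(0)\Gamma_\pm$, and likewise with $K^2$. This yields the limit of $nb_n^3\sum\omega_i^2$, together with $\max|\omega_i|=O_p((nb_n^2)^{-1})=o_p(a_n)$ and $\sum|\omega_i|=O_p(b_n^{-1})$.

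The weights reproduce the slopes of one-sided cubics. Hence $\sum\omega_i=0$, and Taylor's theorem gives
\[
\hat\Delta[S]-\Delta[S]=\sum_i\omega_i(S_i-\E[S_i|X_i])+O_p(b_n^3),\qquad b_n^3=o(a_n),
\]
uniformly over $S=\one\{Y\le y,D=d\}$. Integration by parts extends this to Lipschitz $S$. For the indicators, the sum has conditional variance at most $\sum\omega_i^2$ given the $X_i$. Integrating over $y$ and applying Markov's inequality gives the rate $a_n$ for the numerator of $\hat F_d$ in $L^2$. The denominator has the same rate, and $\Delta[D]=(h'(0^+)-h'(0^-))f_{V|X}(h(0)|0)\neq0$. Finally, $\mathrm{Var}(S|X=x)$ is continuous at $0$ by Assumption \ref{a:rkd}, so Lindeberg's theorem, applied conditionally on the $X_i$, gives the normal limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cost}}\label{app:cost}

Near $(h(0),0)$ the density $f_{V|X}$ is continuous and positive. There $F_{Y^d|VX}(y|v,x)$ is continuous in $(v,x)$ for every $y$, so the conditional laws are weakly continuous.

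\medskip\noindent\textbf{Part (i):} Since $C\le c_2$, we have $\E[u(Y^1+V-c_2)|\I]\le\E[u(Y^0)|\I]$. Fix $s\le t$, apply (\ref{eq:cond}), and condition on $(V,X)$. This gives
\[
\int\ell_{st}(y+v-c_2)\,F_{Y^1|VX}(dy|v,x)\le\int m_{st}(y)\,F_{Y^0|VX}(dy|v,x)
\]
for almost every $(v,x)$ under the law of $(V,X)$. Both sides are continuous at $(h(0),0)$, which lies in the support of that law, so the inequality holds at that point. By Theorem \ref{thm:main}(ii), $c_2\ge\cl$. The proof that $c_1\le\cu$ is symmetric.

\medskip\noindent\textbf{Part (ii):} We keep the people near the margin and rebuild everyone else.

\emph{Step 1.} We claim that, for all $(v,x)$ in a neighborhood $\mathscr N$ of $(h(0),0)$, the laws of $Y^0$ and $Y^1+v-c$ given $(V,X)=(v,x)$ form an indifference pair. Let $Q_d(\cdot|v,x)$ be the conditional quantile functions of $Y^d$. Take a population with two types and nonpositive gain for $(F_0,F_1^{\cl})$. Randomizing at atoms, write
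\[
Z^0=Q_0(R_0|h(0),0),\qquad Z^1=Q_1(R_1|h(0),0)+h(0)-\cl,
\]
with $R_0$ and $R_1$ uniform on $(0,1)$. Keep the law of $(T,R_0,R_1)$ fixed, and replace the outcomes by $Q_0(R_0|v,x)$ and $Q_1(R_1|v,x)+v-c$. At $(v,x)=(h(0),0)$, each type of positive share now has strictly negative gain, because $c>\cl$. Weak convergence implies convergence of quantile functions almost everywhere, so by bounded convergence the gains stay negative nearby. This gives the first inequality of (\ref{eq:two}) on a neighborhood. The second follows in the same way from $c<\cu$.

\emph{Step 2.} Let $\chi(v,x)\in[0,1]$ be smooth, compactly supported in $\mathscr N$, and equal to one near $(h(0),0)$. Keep the law of $X$. Given $X=x$, the new model consists of three groups. In the first, $V$ has subdensity $\chi f_{V|X}$, and $q_d$ is replaced by $\chi q_d$. For each $(v,x)$, divide this group into the two types supplied by Step 1 and Theorem \ref{thm:main}(i). The division is measurable in $(v,x)$: the numbers $r_L$ are measurable, the mixing weight solves a linear equation, and Radon--Nikodym derivatives of kernels on $\R$ have jointly measurable versions.

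The part of the observed distribution not yet accounted for is
\[
P_1(y,x)=\int_{-\infty}^{h(x)}(1-\chi)\,q_1\,dv,\qquad P_0(y,x)=\int_{h(x)}^{\infty}(1-\chi)\,q_0\,dv .
\]
For $x$ near $0$ the limit $h(x)$ can be replaced by $h(0)$, since $1-\chi$ vanishes between them. So the kink has been removed: $P_d(y,\cdot)$ is continuously differentiable on all of $\mathscr X$, with derivative bounded uniformly in $y$.

\emph{Step 3.} Choose smooth compactly supported densities $g_1$ on $(-\infty,\min h)$ and $g_0$ on $(\max h,\infty)$. For each $d$, add a group with utility $u_L$ in which the event $\{Y^d\le y,V\in dv\}$ has mass $P_d(y,x)g_d(v)\,dv$. Its members choose $D=d$. Let their unobserved outcome $Y^{1-d}$ take only the values $\pm B$. With $k_0=0$ and $k_1=v-c$, give the value $B$ the subdensity
\[
w_d(v,x)=g_d(v)\int\frac{u_L(y+k_d)-u_L(-B+k_{1-d})}{u_L(B+k_{1-d})-u_L(-B+k_{1-d})}\,P_d(dy,x).
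\]
For $B$ large the integrand lies in $[0,1]$, so this is a valid assignment. By construction, $u_L(Y^1+v-c)$ and $u_L(Y^0)$ have the same mean in the group given $(V,X)=(v,x)$.

The map $(k,x)\mapsto\int u_L(y+k)P_d(dy,x)$ has the continuous partial derivative $\int u_L'(y+k)P_d(dy,x)$ in $k$. Integration by parts and dominated convergence show that it also has a continuous partial derivative in $x$. Hence $w_d$ is continuously differentiable, and it has compact support.

The three groups together have mass one and reproduce $\Pr(Y\le y,D=d|X=x)$. Each contributes to $q_d$ a term with the smoothness required by Assumption \ref{a:rkd}, and $f_{V|X}(h(0)|0)$ is unchanged. Assumption \ref{a:choice} holds with $C=c$ and with $\I$ generated by $X$, $V$, the group and the type.\qed

\subsection{Proof of Theorem \ref{thm:spread}}\label{app:spread}

A common utility $u$ admits zero gain if and only if $G_1[u]-G_0[u]=\int\delta u'\,dy$ vanishes. Since $\delta$ is right-continuous, a smooth positive $u'$ with this property exists in case (i) and does not exist in case (ii).

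In case (ii), let $\kappa_0$ be the right side of (\ref{eq:kappa}). For $r\in[0,1]$ put $\eta_L=W_r-G_0$ and $\eta_H=G_1-W_r$, so that $\eta_L+\eta_H=-\delta\le0$. The definition of $W_r$ gives
\[
\eta_H^+=\big(\min\{G_1,r-G_0\}\big)^+,\qquad\eta_L^+=\big(\min\{1-G_0,G_1-r\}\big)^+ .
\]
The triples in (\ref{eq:kappa}) are thus those with $y_1\in E_1=\{\eta_H>0\}$ and $y_2\in E_2=\{\eta_L>0\}$. Fix $\kappa\ge0$. On $E_1\cup E_2$ the function $\lambda(y)=-\exp(\kappa y)\eta_L(y)/\eta_H(y)$ is finite and positive, and the bracket in (\ref{eq:kappa}) equals
\begin{equation}\label{eq:bracket}
\kappa(y_2-y_1)+\log\lambda(y_1)-\log\lambda(y_2).
\end{equation}
Consider a class $\Uc$ with $u_H'(y)=\exp(-\kappa y)u_L'(y)$. By Theorem \ref{thm:main}(ii) and integration by parts, $G_1\preceq G_0$ if and only if, for some $r$,
\begin{equation}\label{eq:pair}
\int\eta_Lu_L'\,dy\ge0\qquad\text{and}\qquad\int\exp(-\kappa y)\,\eta_Hu_L'\,dy\ge0 .
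\end{equation}

\emph{Proof that $\kappa^*\ge\kappa_0$.} Suppose a set with spread at most $\kappa<\kappa_0$ admits zero gain. The pointwise infimum $A$ of its Arrow--Pratt coefficients is upper semicontinuous and locally bounded. With $u_L'(y)=\exp(-\int_0^yA)$, the set lies in the class just described, so (\ref{eq:pair}) holds for some $r$. If $E_2$ were empty, the first inequality would force $\eta_L=0$ almost everywhere, and then $\eta_H=-\delta$ would violate the second. Likewise $E_1$ is nonempty.

Because $\kappa<\kappa_0$, (\ref{eq:bracket}) gives $\lambda(y_1)>\lambda(y_2)$ for all $y_1\in E_1$ and $y_2\in E_2$. Choose $\lambda_0>0$ with $\sup_{E_2}\lambda\le\lambda_0\le\inf_{E_1}\lambda$. Then $\eta_L+\lambda_0\exp(-\kappa y)\eta_H\le0$ everywhere: on $E_1\cup E_2$ by the choice of $\lambda_0$, and elsewhere term by term. By (\ref{eq:pair}), its integral against $u_L'$ is nonnegative. It therefore vanishes almost everywhere, and hence everywhere by right-continuity. So $\lambda=\lambda_0$ on both $E_1$ and $E_2$, a contradiction.

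\emph{Proof that $\kappa^*\le\kappa_0$.} Let $\kappa>\kappa_0$. By (\ref{eq:bracket}), some triple has $\lambda(y_1)<\lambda(y_2)$. Choose positive $z_1,z_2$ with $1<z_1/z_2<\lambda(y_2)/\lambda(y_1)$. Replace $u_L'\,dy$ in (\ref{eq:pair}) by point masses $z_j\exp(\kappa y_j)/|\eta_H(y_j)|$ at $y_j$, for $j=1,2$. The two integrals become $\lambda(y_2)z_2-\lambda(y_1)z_1>0$ and $z_1-z_2>0$. They remain positive if $u_L'$ is a small positive constant plus two narrow smooth bumps with these masses, placed just to the right of $y_1$ and $y_2$. For the resulting class, $G_1\preceq G_0$. Also $G_0\preceq G_1$, since $\delta\ge0$. Theorem \ref{thm:main}(i) now gives zero gain with the two utilities $u_L$ and $u_H$, whose spread is $\kappa$.\qed

\subsection{Proof of Theorem \ref{thm:clt}}

We treat $\cl$. The argument for $\cu$ exchanges the two distributions.

\emph{Step 1: the population function.} For $s\le t$ in $I$, the derivatives $\ell'_{st}(y)$ and $m'_{st}(y)$ exist and are jointly continuous in $(s,t,y)$ wherever $y\notin\{s,t\}$. On $I$ they lie between two positive constants. Hence $\Phi(c)$ is continuous, with difference quotients bounded above by a negative constant, and $\Phi(\cl)=0$ by Theorem \ref{thm:main}(ii). Since $F_1$ has no atoms, $\partial_c\Phi(c,s,t)=-F_1^c[\ell'_{st}]$ exists and is jointly continuous.

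\emph{Step 2: uniqueness.} Let $(G_0,G_1)=(F_0,F_1^{\cl})$, $M=G_0+G_1$ and $r=r_L(G_0)$. With $N=W_r$, all four terms on the right of (\ref{eq:identity}) are nonnegative. At a maximizer $(s,t)$ they sum to zero, so each vanishes. In particular $W_r[u_L]=G_0[u_L]$ and $W_r[u_H]=G_1[u_H]$. By Assumption \ref{a:inf}(v), $e>0$ on $(s,t)$ and $e<0$ on $I\setminus[s,t]$. Thus $W_r$ is the restriction of the atomless measure $M$ to $[s,t]$, which means that $M(s)=r$ and $M(t)=1+r$.

If $r=0$, then $W_0\ge G_d$ pointwise, and the equalities of expected utility force $G_0=G_1=W_0=\min\{2G_0,1\}$. This is impossible for a continuous $G_0$. Similarly $r\ne1$. If the supports of $G_0$ and $G_1$ were disjoint, $G_0$ would equal $W_0$ or $W_1$. Continuity of $M$ makes $W_r[u_L]$ strictly increasing in $r$, so we would again have $r\in\{0,1\}$. The support of $M$ is therefore an interval, on which $M$ is strictly increasing. So $(s,t)$ is unique, and Danskin's theorem gives $\Phi'(\cl)=-J<0$.

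\emph{Step 3: expansion.} Write $\gamma=(c,s,t)$ and $\gamma_*=(\cl,s_*,t_*)$. Since $\hat\Delta[1-D]=-\hat\Delta[D]$ and $\hat F_d-F_d$ has mass zero, integration by parts gives
\[
\rho_n(\gamma):=\hat\Phi(\gamma)-\Phi(\gamma)=\int_{\mathscr Y}\Big\{(\hat F_0-F_0)(y)\,m'_{st}(y)-(\hat F_1-F_1)(y)\,\ell'_{st}(y+h(0)-c)\Big\}\,dy .
\]
The two derivatives depend continuously on $\gamma$ as elements of $L^2(\mathscr Y)$. By Lemma \ref{lem:lp} and the Cauchy--Schwarz inequality, $\sup|\rho_n|=O_p(a_n)$, and $\rho_n(\gamma_n)=\rho_n(\gamma_*)+o_p(a_n)$ whenever $\gamma_n\overset{p}{\to}\gamma_*$.

By Step 1, the continuous function $\hat\Phi(c)$ has a zero with probability tending to one, and all its zeros are within $O_p(a_n)$ of $\cl$. By Step 2, the maximizers of $\hat\Phi(\hat c,\cdot,\cdot)$ and $\Phi(\hat c,\cdot,\cdot)$ converge in probability to $(s_*,t_*)$. The difference $\hat\Phi(\hat c)-\Phi(\hat c)$ lies between the values of $\rho_n$ at these two maximizers. Hence $0=-J(\hat c-\cl)+\rho_n(\gamma_*)+o_p(a_n)$. As $\Phi(\gamma_*)=0$,
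\[
\hat c-\cl=\frac{\hat\Delta[S(\gamma_*)]}{\hat\Delta[D]\,J}+o_p(a_n),\qquad\Delta[S(\gamma_*)]=0 .
\]

\emph{Step 4: studentization.} We have $\hat J\overset{p}{\to}J$, because $\Phi$ is differentiable at $\cl$ and both $\sup|\rho_n|$ and $\hat c-\cl$ are $o_p(\epsilon_n)$. We have $\hat\sigma^2\overset{p}{\to}\sigma^2$, because $S(\hat c,\hat s,\hat t)$ converges in probability to $S(\gamma_*)$ uniformly in $(Y,D)$, and the conditional moments of $S(\gamma_*)$ are continuous at $0$. To see that $\sigma^2>0$, choose $y$ with $0<F_1(y)<1$. By continuity of $q_1$ near $(h(0),0)$, both $\{Y\le y,D=1\}$ and $\{Y>y,D=1\}$ have positive probability given $X=0$, and $S(\gamma_*)$ is strictly increasing in $Y$ on $\{D=1\}$. Lemma \ref{lem:lp} completes the proof.\qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Beiglb\"ock, M. and N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Annals of Probability} 44, 42--106.
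\item Bj\"orklund, A. and R. Moffitt (1987). The estimation of wage gains and welfare gains in self-selection models. \emph{Review of Economics and Statistics} 69, 42--49.
\item Card, D., D. S. Lee, Z. Pei and A. Weber (2015). Inference on causal effects in a generalized regression kink design. \emph{Econometrica} 83, 2453--2483.
\item Carneiro, P. and S. Lee (2009). Estimating distributions of potential outcomes using local instrumental variables with an application to changes in college enrollment and wage inequality. \emph{Journal of Econometrics} 149, 191--208.
\item Chen, H., H. D. Chiang and Y. Sasaki (2020). Quantile treatment effects in regression kink designs. \emph{Econometric Theory} 36. First arXiv version March 2017.
\item Chiang, H. D. and Y. Sasaki (2019). Causal inference by quantile regression kink designs. \emph{Journal of Econometrics} 210, 405--433.
\item Chiappori, P.-A., B. Salani\'e, F. Salani\'e and A. Gandhi (2019). From aggregate betting data to individual risk preferences. \emph{Econometrica} 87, 1--36.
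\item D'Haultf\oe uille, X. and A. Maurel (2013). Inference on an extended Roy model, with an application to schooling decisions in France. \emph{Journal of Econometrics} 174, 95--106.
\item Dong, Y. (2018). Jump or kink? Regression probability jump and kink design for treatment effect evaluation. Working paper.
\item Eisenhauer, P., J. J. Heckman and E. Vytlacil (2015). The generalized Roy model and the cost-benefit analysis of social programs. \emph{Journal of Political Economy} 123, 413--443.
\item Gualdani, C. and S. Sinha (2020). Identification and inference in discrete choice models with imperfect information. arXiv:1911.04529.
\item Henry, M., R. M\'eango and I. Mourifi\'e (2024). Role models and revealed gender-specific costs of STEM in an extended Roy model of major choice. \emph{Journal of Econometrics} 238. arXiv:2005.09095.
\item Machina, M. J. (1982). ``Expected utility'' analysis without the independence axiom. \emph{Econometrica} 50, 277--323.
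\item Meyer, J. (1977). Choice among distributions. \emph{Journal of Economic Theory} 14, 326--336.
\item Mourifi\'e, I., M. Henry and R. M\'eango (2020). Sharp bounds and testability of a Roy model of STEM major choices. \emph{Journal of Political Economy} 128, 3220--3283.
\item Pratt, J. W. (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.
\item Schindl, K. and L. Wasserman (2026). Distributional discontinuity design. arXiv:2602.19290.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. \emph{Annals of Operations Research} 30, 169--186.
\end{list}

\end{document}
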